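\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Crossing numbers of the largest claims arising from two heterogeneous portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorization conditions on two heterogeneous portfolios are designed to ensure that the distribution functions of their largest claims do not cross. This work asks how many times they can cross when no such condition is imposed. For portfolios of $n$ independent risks, the classical rule of signs gives a bound exponential in $n$. We prove polynomial bounds that are uniform in the occurrence probabilities. Exponential claims with a common location and with scales within a factor $\Lambda$ of each other produce $O(\Lambda n^2)$ crossings. With arbitrary locations they produce $O(\Lambda n^3)$. The latter bound also holds for every continuous baseline distribution when location and scale are common and the shapes are within a factor $\Lambda$. For the exponential portfolios we also obtain bounds polynomial in $n$ and $\Lambda$ for the $k$th largest claims, with $k$ fixed. The number of crossings can be superlinear. For exponential claims with a common location, a fixed common occurrence probability and a fixed $\Lambda>1$, its maximum lies between $cn\log n$ and $Cn^{3/2}(\log n)^{1/2}$ for large $n$. Applications to the identification of portfolios and to real roots of differences of products of binomials are given.
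\end{abstract}

\section{Introduction}

The exponentiated location-scale model is a flexible description of claim amounts. Given a continuous baseline distribution function $F$ with $F(0)=0$, it consists of the distribution functions $F^{\alpha}(\frac{t-\lambda}{\theta})$, with shape $\alpha>0$, location $\lambda\ge0$ and scale $\theta>0$.

For $i=1,\dots,n$, let $X_i\sim F^{\alpha_i}(\frac{t-\lambda_i}{\theta_i})$ and $Y_i\sim F^{\beta_i}(\frac{t-\mu_i}{\delta_i})$. Let $J_i$ and $J_i^*$ be Bernoulli variables with means $p_i,q_i\in(0,1]$, and suppose that all these variables are independent. The individual risks of the two portfolios are $U_i=J_iX_i$ and $V_i=J_i^*Y_i$. Their $k$th largest values $U_{n-k+1:n}$ and $V_{n-k+1:n}$ have distribution functions denoted by $F_{n-k+1:n}$ and $G_{n-k+1:n}$. In reliability terms, $U_{n:n}$ is the lifetime of a parallel system whose components may fail to start.

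Pledger and Proschan \cite{PP} used majorization to compare order statistics of heterogeneous samples. Conditions for ordering extreme claims were developed by Barmalzan et al.\ \cite{BPB}, Balakrishnan et al.\ \cite{BZZ} and Zhang et al.\ \cite{ZCZ}. Das and Kayal \cite{DK}, whose work is our starting point, treated the exponentiated location-scale model. They also displayed examples in which $F_{2:2}-G_{2:2}$ changes sign once a hypothesis is dropped. Dependent claims are considered in \cite{NTD}, and random numbers of claims in \cite{Das}. These works give conditions under which there is no crossing. Yu \cite{Yu} established the star order between heterogeneous and homogeneous exponential order statistics. It follows that there is at most one crossing if the claims are exponential, all of them occur, and one portfolio is homogeneous.

We study two arbitrary heterogeneous portfolios. Each crossing is a threshold at which the portfolios exchange roles as the more dangerous one, so the number of crossings measures how badly the usual stochastic order fails. For exponential claims, expanding $F_{n:n}-G_{n:n}$ and applying Descartes' rule gives fewer than $2^{n+1}$ crossings. A count of parameters suggests a linear bound instead. We show that, when the scales are within a fixed factor of each other, the truth is polynomial but not linear. Theorem \ref{thm:cross} gives polynomial bounds in three settings: heterogeneous exponential scales, heterogeneous exponential locations and scales, and heterogeneous shapes with any baseline. For exponential claims with common location and occurrence probability, Theorems \ref{thm:upper} and \ref{thm:lower} place the maximal number between orders $n\log n$ and $n^{3/2}(\log n)^{1/2}$.

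The question also has an algebraic side, since $F_{n:n}-G_{n:n}$ is a difference of two products of binomials. Koiran's real $\tau$-conjecture \cite{Ko} predicts a polynomial number of real roots for sums of products of sparse polynomials. The fewnomial bounds of Khovanskii \cite{Kh} and the Wronskian bounds of Koiran, Portier and Tavenas \cite{KPT} are exponential in the number of factors. We know of no earlier polynomial upper bound in the settings above, and of no earlier superlinear example. Counting zeros by growth estimates is a classical method (see Tijdeman \cite{Ti}), and so are the tools of Tur\'an, P\'olya and Cartan used below. Our main step is to recover an exponential sum with exponentially many terms, stably, from one with polynomially many terms.

Section 2 contains definitions and lemmas. Section 3 treats heterogeneous occurrence probabilities, and Section 4 a common occurrence probability. Applications are given in Section 5 and concluding remarks in Section 6.

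Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $z=x+iy$ for a complex variable.

\section{Preliminaries}

\begin{definition}
The crossing number $S_k$ is the largest $s$ for which $F_{n-k+1:n}-G_{n-k+1:n}$ takes nonzero values of alternating signs at some points $t_0<\dots<t_s$. We put $S_k=0$ if the two functions coincide.
\end{definition}

Thus $S_k=0$ exactly when the $k$th largest claims are comparable in the usual stochastic order.

An \emph{exponential sum} is a function $\sum_\omega b_\omega e^{\omega z}$ with real \emph{frequencies} $\omega$. It is either finite or absolutely convergent on the vertical lines considered. Given an integer $N\ge1$, put $W(y)=(1+|y|/N)^N$ and
\[
\|g\|_x=\sup_y\frac{|g(x+iy)|}{W(y)},\qquad
\|g\|_x^*=\sup_y\frac{|g(x+iy)|}{W(y)^2}.
\]
Note that $W(y+y')\le W(y)W(y')$.

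Part (a) of the first lemma follows from Tur\'an's inequality \cite[Theorem I]{Na}. That inequality says that $\sup_{J}|E|\le(C|J|/|I|)^{N-1}\sup_I|E|$ for segments $I\subset J$ of a vertical line. Part (b) is P\'olya's bound \cite[Part III, Problem 206.2]{PS}.

\begin{lemma}\label{lem:classical}
Let $E\not\equiv0$ be an exponential sum with at most $N$ terms and with frequencies in $[-\Omega,\Omega]$. Then
\begin{enumerate}
\item[(a)] $\|E\|_x\le C^N\max_{|y|\le N}|E(x+iy)|$;
\item[(b)] $E$ has at most $N+2\Omega Y/\pi$ zeros in the strip $|\Im z|\le Y$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:growth}
Let $g$ be a finite exponential sum, with any number of terms, whose frequencies are at most $\Omega$. For $\Re z\ge x$,
\[
|g(z)|\le 2^Ne^{\Omega(\Re z-x)}(1+|z-x|/N)^N\|g\|_x .
\]
In particular, if the frequencies lie in $[-\Omega,\Omega]$, then $|g(z)|\le2^Ne^{(\Omega+1)|z-x|}\|g\|_x$ for all $z$.
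\end{lemma}

\begin{proof}
The function $g(z)e^{-\Omega(z-x)}(1+(z-x)/N)^{-N}$ is bounded and analytic for $\Re z\ge x$. On the boundary line its modulus is at most $2^{N/2}\|g\|_x$. Apply the Phragm\'en--Lindel\"of principle. The left half-plane is treated symmetrically.
\end{proof}

The next lemma truncates frequencies at a controlled cost.

\begin{lemma}\label{lem:filter}
For $u\in\{1,3\}$ there is a function $\chi_u$, equal to $1$ on $[-u,u]$ and to $0$ outside $(-u-1,u+1)$, such that the operator
\[
\Pi_u:\ \sum b_\omega e^{\omega z}\longmapsto\sum\chi_u(\omega)b_\omega e^{\omega z}
\]
satisfies $\|\Pi_ug\|_x\le C^N\|g\|_x$ and $\|\Pi_ug\|_x^*\le C^N\|g\|_x^*$.
\end{lemma}

\begin{proof}
Put $r=2N+2$. Let $\chi_u$ be the convolution of the indicator of $[-u-\frac12,u+\frac12]$ with $r$ copies of the uniform density on $[-\frac1{2r},\frac1{2r}]$. Then $\Pi_ug(z)=\int\kappa(y)g(z+iy)\,dy$, where
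\[
\kappa(y)=\frac{\sin((u+\frac12)y)}{\pi y}\left(\frac{\sin(y/2r)}{y/2r}\right)^r .
\]
We have $|\kappa(y)|\le2\min(1,2r/|y|)^{2N+2}$ and $W(y)^2\le9^{2N}\max(1,|y|/2r)^{2N}$. Hence $\int|\kappa|W^2\le C^N$. Both bounds follow from the submultiplicativity of $W$.
\end{proof}

We also need a form of Rouch\'e's theorem for intervals of arbitrary length.

\begin{lemma}\label{lem:rouche}
For every $\Omega$ there is a constant $K_0=K_0(\Omega)$ with the following property. Let $E$ be as in Lemma \ref{lem:classical}, and let $J$ be a real interval, possibly unbounded. Suppose that $g$ is analytic and satisfies
\[
|g(z)-E(z)|\le K_0^{-N}\|E\|_{\Re z}
\]
on the set where $\operatorname{dist}(\Re z,J)\le N$ and $|\Im z|\le N$. Then $g$ has at most $K_0N$ zeros in $J$.
\end{lemma}

\begin{proof}
Constants may depend on $\Omega$. Let $\zeta_1,\dots,\zeta_q$ be the zeros of $E$ with $|\Im\zeta|\le5N$, repeated according to multiplicity. By Lemma \ref{lem:classical}(b), $q\le CN$.

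Following Cartan, call $z$ bad if, for some $1\le j\le q$, the open disc with centre $z$ and radius $jN/(40q)$ contains at least $j$ of these zeros. Any disjoint family of such discs has total radius at most $N/40$. By Vitali's lemma, the bad points are covered by finitely many open discs of total radius at most $N/8$. Denote their union by $O$. If $z\notin O$, the $j$th nearest zero is at distance at least $jN/(40q)$, and so
\begin{equation}\label{eq:cartan}
\prod_{j=1}^q\min\Big(1,\frac{|z-\zeta_j|}{8N}\Big)\ge\frac{q!}{(320q)^q}\ge C^{-N}.
\end{equation}

Let $z=x+iy\notin O$ with $|y|\le N$. By Lemma \ref{lem:classical}(a), there is $z_0=x+iy_0$ with $|y_0|\le N$ and $|E(z_0)|\ge C^{-N}\|E\|_x$. On the disc $|\zeta-z_0|\le4N$ we have $|E|\le C^N\|E\|_x$, by Lemma \ref{lem:growth}. Let $b$ be the Blaschke product of the zeros of $E$ in this disc. The function $E/b$ has no zeros in the open disc and obeys the same two bounds. Harnack's inequality therefore gives $|E(z)/b(z)|\ge C^{-N}\|E\|_x$. Each factor of $b(z)$ has modulus at least $|z-\zeta_j|/(8N)$. Hence \eqref{eq:cartan} yields $|E(z)|\ge C^{-N}\|E\|_x$.

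For large $K_0$, it follows that $|g-E|<|E|$ outside $O$, on the set in the statement. So the zeros of $g$ in $J$ lie in components of $O$ that meet $J$. Each such component has diameter at most $N/4$, and the strict inequality holds on its boundary. By Rouch\'e's theorem, these components contain at most $q$ zeros of $g$ in total.
\end{proof}

The last lemma handles parameters that may be arbitrarily close together.

\begin{lemma}\label{lem:newton}
Let $b_1,\dots,b_m$ be distinct points of a compact interval $I\subset[0,B]$. Suppose that $|\sum_ic_ib_i^j|\le\eta$ for $0\le j<m$. Then every smooth complex function $\varphi$ on $I$ satisfies
\[
\Big|\sum_ic_i\varphi(b_i)\Big|\le\eta(1+B)^m\sum_{j<m}\max_I\frac{|\varphi^{(j)}|}{j!}.
\]
\end{lemma}

\begin{proof}
Replace $\varphi$ by its Newton interpolation polynomial. The $j$th divided difference is at most $\max_I|\varphi^{(j)}|/j!$ in modulus. The absolute values of the coefficients of $\prod_{l\le j}(b-b_l)$ add up to at most $(1+B)^j$.
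\end{proof}

\section{Heterogeneous occurrence probabilities}

We consider the following three settings. The occurrence probabilities are arbitrary unless stated otherwise.
\begin{itemize}
\item[$(A1)$] $F(x)=1-e^{-x}$, all shapes equal $1$, and all $2n$ locations equal $\lambda$. The scales are arbitrary.
\item[$(A2)$] $F(x)=1-e^{-x}$ and all shapes equal $1$. The locations and scales are arbitrary.
\item[$(A3)$] $F$ is any continuous baseline, all locations equal $\lambda$, and all scales equal $\theta$. The shapes are arbitrary.
\end{itemize}
The \emph{rates} $a_1,\dots,a_{2n}$ are the numbers $1/\theta_i,1/\delta_i$ under $(A1)$ and $(A2)$, and the numbers $\alpha_i,\beta_i$ under $(A3)$. Put
\begin{equation}\label{eq:H}
H=\Big(\sum_ia_i\Big)\Big(\sum_i\frac1{a_i}\Big).
\end{equation}
We say that the rates are \emph{within a factor} $\Lambda$ if $\max a_i\le\Lambda\min a_i$. In that case $H\le4\Lambda n^2$.

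The crossing bounds rest on the following analytic result.

\begin{theorem}\label{thm:zeros}
For $i=1,\dots,m$, let $a_i>0$, let $\varepsilon_i$ be real and nonzero, and put
\[
\sigma_i(z)=\frac1{1-\varepsilon_ie^{-a_iz}},\qquad x_i=\frac{\log|\varepsilon_i|}{a_i}.
\]
Call $x_i$ the centre of $\sigma_i$, and define $H$ by \eqref{eq:H}. Let $g\not\equiv0$ be a polynomial of total degree at most $d\ge1$ in $\sigma_1,\dots,\sigma_m$. Let $I$ be an open real interval, possibly unbounded.
\begin{itemize}
\item[$(i)$] If $d=1$ and $I$ contains $\ell$ of the centres, then $g$ has at most $C(\ell+1)H$ zeros in $I$.
\item[$(ii)$] If $I$ lies to the right of all the centres, then $g$ has at most $(CdH)^d$ zeros in $I$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale $z$ so that $d\sum a_i=1$. Then $a_i\le1$ and $\sum1/a_i=dH$. Put $N=\lceil(1+4dH)^d\rceil$. Since $H\ge m^2$, we have $N\ge4d^2H\ge dm$.

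The centres divide the real line into open intervals, which we call gaps. In case $(i)$ we use all gaps, and in case $(ii)$ only the rightmost one. Fix a gap. Let $w_i=\varepsilon_ie^{-a_iz}$ if $x_i$ is to its left, and let $w_i$ be the reciprocal of this function otherwise. For $x$ in the gap, $|w_i(x+iy)|=e^{-a_i|x-x_i|}<1$. Moreover, $\sigma_i$ equals either $(1-w_i)^{-1}$ or $1-(1-w_i)^{-1}$. Expanding the geometric series represents $g$ as an exponential sum over the gap. Define
\[
D=\prod_{i=1}^m(1-w_i)^d,\qquad\Psi=Dg,\qquad E=\Pi_3g .
\]
Both $D$ and $\Psi$ are finite exponential sums with frequencies in $[-1,1]$. Every zero of $g$ in the plane is a zero of $\Psi$.

The sum $\Psi$ may have exponentially many terms, but $E$ has at most $N$. Indeed, in case $(i)$ each $i$ contributes at most $4/a_i$ nonzero frequencies in $[-4,4]$. In case $(ii)$ each frequency of $E$ is minus a sum of $d$ elements of the set $\{ja_i\le4:\ j\ge0,\ i\le m\}$. This set has at most $1+4dH$ elements.

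\medskip\noindent\emph{Step 1: $E$ determines $\Psi$.}
All frequencies of $g-E$ satisfy $|\omega|>3$. So all frequencies of $D(g-E)$ satisfy $|\omega|>2$, and $\Pi_1$ annihilates this sum. Therefore
\begin{equation}\label{eq:key}
\Psi=\Pi_1\Psi=\Pi_1(DE).
\end{equation}
Let $x$ be a point of the gap at distance at least $1$ from every centre. On the line $\Re z=x$ we have $|D|\le2^{dm}\le2^N$. On the same line, the moduli of the terms in the expansion of $1/D$ add up to at most
\begin{equation}\label{eq:invD}
\prod_i(1-e^{-a_i})^{-d}\le\prod_i(2/a_i)^d\le e^{2d^2H}\le e^N.
\end{equation}
Applying Lemma \ref{lem:filter} to \eqref{eq:key} and to $E=\Pi_3(\Psi/D)$ gives
\begin{equation}\label{eq:compare}
\|\Psi\|_x\le C^N\|E\|_x,\qquad\|E\|_x^*\le C^N\|\Psi\|_x^*.
\end{equation}
In particular, $E\not\equiv0$.

\medskip\noindent\emph{Step 2: zeros in a bounded range.}
Lemma \ref{lem:classical}(a) implies $\|E\|_x\le C^N\|E\|_x^*$. With \eqref{eq:compare}, this gives $\|\Psi\|_x\le C_1^N\|\Psi\|_x^*$ for an absolute constant $C_1$. Since $\Psi$ is bounded on the line, the supremum defining $\|\Psi\|_x^*$ is attained at some $z_0=x+iy_0$. Then
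\[
W(y_0)^2C_1^{-N}\|\Psi\|_x\le|\Psi(z_0)|\le W(y_0)\|\Psi\|_x .
\]
Hence $|y_0|\le C_1N$ and $|\Psi(z_0)|\ge C_1^{-N}\|\Psi\|_x$. Lemma \ref{lem:growth} gives $|\Psi(z)|\le2^Ne^{2|z-x|}\|\Psi\|_x$. By Jensen's formula centred at $z_0$, the function $\Psi$ has at most $C(N+R)$ zeros within distance $R$ of $x$. The same is then true of $g$.

Every point of the closure of $I$ is within distance $2m+1$ of such a point $x$ in one of the gaps being used. Consequently,
\begin{equation}\label{eq:local}
\text{$g$ has at most $C(N+R)$ zeros within distance $R$ of any point of $\bar I$.}
\end{equation}

\medskip\noindent\emph{Step 3: zeros far from the centres.}
Let $x$ be at distance $\Delta\ge2$ from the set of centres. Write $1/D=D_1+D_2$, where $D_1$ collects the frequencies in $(-2,2)$. Apply \eqref{eq:invD} at $x+\Delta/2$ to the frequencies $\omega\ge2$, and at $x-\Delta/2$ to the frequencies $\omega\le-2$. This gives $|D_2(x+iy)|\le2e^{N-\Delta}$.

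The frequencies of $\Psi D_1$ lie in $(-3,3)$, so $\Pi_3$ leaves this sum unchanged. Thus $g-E=\Psi D_2-\Pi_3(\Psi D_2)$, and
\[
\|g-E\|_x\le C^Ne^{-\Delta}\|\Psi\|_x\le C^Ne^{-\Delta}\|E\|_x .
\]
Also $W(y)\le2^N$ for $|y|\le N$. So, for a large absolute constant $C_2$, Lemma \ref{lem:rouche} applies with $\Omega=4$ to the part of the gap at distance at least $C_2N$ from the centres. That part contains at most $CN$ zeros of $g$.

The interval $I$ meets at most $\ell+1$ gaps, where $\ell=0$ in case $(ii)$. Each point of $I$ not yet covered is within $C_2N$ of a centre in $I$ or of a finite endpoint of $I$. By \eqref{eq:local}, the total number of zeros is at most $C(\ell+1)N$. This proves both parts.
\end{proof}

We can now bound the crossing numbers.

\begin{theorem}\label{thm:cross}
Let $1\le k\le n$, and let $H$ be given by \eqref{eq:H}.
\begin{itemize}
\item[$(i)$] Under $(A1)$, $S_k\le(CkH)^{2k-1}$.
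\item[$(ii)$] Under $(A2)$, $S_k\le n(CkH)^{2k-1}$.
\item[$(iii)$] Under $(A3)$, $S_1\le C(\ell+1)H$, where $\ell$ is the number of occurrence probabilities in $(\frac12,1)$. If all occurrence probabilities are at most $\frac12$, then $S_k\le(CkH)^{2k-1}$.
\end{itemize}
In particular, if the rates are within a factor $\Lambda$, then $S_1\le C\Lambda n^2$ under $(A1)$, and $S_1\le C\Lambda n^3$ under $(A2)$ and $(A3)$.
\end{theorem}

\begin{proof}
Put $s_i(t)=P(U_i>t)$. The value $F_{n-k+1:n}(t)$ is the probability that at most $k-1$ risks exceed $t$.

Assume $(A1)$ or $(A2)$. Let $I$ be an open interval between two consecutive locations, or the open half-line to the right of the largest location. Call a policy active if its location is to the left of $I$. For an inactive policy, $s_i$ is constant on $I$. For an active policy, $s_i=\varepsilon_ie^{-a_it}$ with $\varepsilon_i=p_ie^{\lambda_i/\theta_i}$. Its centre $\lambda_i+\theta_i\log p_i$ is to the left of $I$, and
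\[
1-s_i=1/\sigma_i,\qquad s_i/(1-s_i)=\sigma_i-1 .
\]
Therefore $F_{n-k+1:n}=\Phi_UP_U$ on $I$. Here $\Phi_U$ is the product of $1-s_i$ over the active policies, and $P_U$ is a polynomial of degree at most $k-1$, with nonnegative coefficients, in the positive quantities $\sigma_i-1$. Write $G_{n-k+1:n}=\Phi_VP_V$ in the same way.

If $P_U$ or $P_V$ vanishes identically, there is no sign change on $I$. Otherwise both are positive, and the derivative of $\log(F_{n-k+1:n}/G_{n-k+1:n})$ equals $g/(P_UP_V)$, where
\[
g=\Big(\frac{\Phi_U'}{\Phi_U}-\frac{\Phi_V'}{\Phi_V}\Big)P_UP_V+P_U'P_V-P_UP_V'.
\]
We have $\Phi_U'/\Phi_U=\sum a_i(\sigma_i-1)$ and $\sigma_i'=-a_i\sigma_i(\sigma_i-1)$. So $g$ has degree at most $2k-1$ in the functions $\sigma_i$ of the two portfolios. Omitting the inactive policies can only decrease $H$. By Theorem \ref{thm:zeros}$(ii)$ and Rolle's theorem, either the ratio of the two distribution functions is constant on $I$, or it takes the value $1$ at most $(CkH)^{2k-1}$ times.

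Both distribution functions are continuous on $[0,\infty)$ and constant from $0$ up to the smallest location. There is one interval $I$ under $(A1)$, and there are at most $2n$ under $(A2)$. Parts $(i)$ and $(ii)$ follow.

Under $(A3)$, use the monotone substitution $x=-\log F(\frac{t-\lambda}\theta)$. By continuity it suffices to consider $0<x<\infty$. If $p_i<1$, put $\varepsilon_i=-p_i/(1-p_i)$. Then
\[
1-s_i=1-p_i+p_ie^{-\alpha_ix}=\frac{1-p_i}{\sigma_i(x)},\qquad
\frac{s_i}{1-s_i}=\frac{\sigma_i(x)}{1-p_i}-1 .
\]
The centre of $\sigma_i$ is positive exactly when $p_i>\frac12$. When $k=1$, a policy with $p_i=1$ only adds a constant to $g$. The same argument now gives $(iii)$, using part $(i)$ of Theorem \ref{thm:zeros} for the first assertion and part $(ii)$ for the second.
\end{proof}

\begin{remark}
Under $(A1)$ with $k=1$, the function $g$ is the difference of the reversed hazard rates of the largest claims on $(\lambda,\infty)$. These rates therefore also cross at most $CH$ times there.
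\end{remark}

Part $(iii)$ holds for every baseline. The next counterexample shows that heterogeneous scales require some restriction on the baseline, even when it is analytic on $(0,\infty)$.

\begin{counterexample}
Let $F(x)=\exp\{-(1+0.4\sin(2\log x))/x\}$ for $x>0$. This is a distribution function, because the derivative of $\log F(e^u)$ is $e^{-u}(1+0.4\sin2u-0.8\cos2u)>0$. Take $n=2$, with all shapes and occurrence probabilities equal to $1$ and all locations equal to $0$. Let $(\theta_1,\theta_2)=(e^h,e^{-h})$ and $(\delta_1,\delta_2)=(1,1)$. Then
\[
-e^u\log\frac{F_{2:2}(e^u)}{G_{2:2}(e^u)}
=2\cosh h-2+0.4\,\Im\big\{e^{2iu}\,[2\cosh((2i-1)h)-2]\big\}.
\]
As $h\to0$, the ratio of the amplitude of the oscillating term to the constant term tends to $0.4\,|2i-1|^2=2$. Hence there are infinitely many crossings for every small $h>0$.
\end{counterexample}

\section{Common occurrence probability}

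In this section all $2n$ occurrence probabilities equal $p\in(0,1]$. For $\Lambda>1$, let $K_n(p,\Lambda)$ be the maximum of $S_1$ over all such pairs of portfolios that satisfy $(A1)$ and have rates within a factor $\Lambda$. The case $p=1$ is the comparison of two parallel systems with exponential components. We first improve the quadratic bound.

\begin{theorem}\label{thm:upper}
For $n\ge2$, we have $K_n(p,\Lambda)\le Cn^{3/2}(\log n)^{1/2}$, where $C$ depends only on $p$ and $\Lambda$.
\end{theorem}

\begin{proof}
Constants in this proof depend on $p$ and $\Lambda$. We may assume that $\lambda=0$ and that the rates lie in $[1,\Lambda]$. Put $m=2n$. The derivative of $\log(F_{n:n}/G_{n:n})$ has the form
\[
h(z)=\sum_{i=1}^mc_i\phi(a_iz),\qquad\phi(z)=\frac1{e^z-p}=\sum_{j\ge1}p^{j-1}e^{-jz}.
\]
After merging equal rates and adding terms with $c_i=0$, we may take the $a_i$ to be distinct. If all $c_i$ vanish, there are no crossings. Otherwise, by Rolle's theorem, it suffices to bound the number of positive zeros of $h$. Put $M(s)=\sum c_ia_i^s$, and multiply $h$ by a constant so that $\max_{0\le l<m}|M(l)|=1$.

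\medskip\noindent\emph{Step 1: upper bounds.}
For $x>0$ we have $(j|z|)^le^{-jx}/l!\le(2|z|/x)^le^{-jx/2}$. Lemma \ref{lem:newton} therefore gives
\begin{equation}\label{eq:harm}
\Big|\sum_ic_ie^{-ja_iz}\Big|\le\Big(\frac{C|z|}x\Big)^me^{-jx/2},
\qquad|h(z)|\le\frac{(C|z|/x)^m}{e^{x/2}-1}.
\end{equation}
Choose $r\in(0,1)$ so that $w\phi(w)$ is analytic for $|w|\le4\Lambda r$. Lemma \ref{lem:newton} and Cauchy's estimates in the variable $a$ show that $|zh(z)|\le C^m$ for $|z|\le2r$.

\medskip\noindent\emph{Step 2: a lower bound near the origin.}
Apply Lemma \ref{lem:newton} with nodes $a_i^2$, weights $c_ia_i$ and functions $b^{(l-1)/2}$, $0\le l<m$. The normalization of $M$ then forces $|M(j)|\ge C^{-m}$ for some odd $j$ with $1\le j<2m$.

For odd $j\ge1$, the coefficient of $w^j$ in the expansion of $\phi$ at $0$ has modulus at least $c^j$. For $p<1$ this modulus is $\sum_{l\ge1}p^{l-1}l^j/j!\ge p^{j-1}$. For $p=1$ it is $2\zeta(j+1)/(2\pi)^{j+1}$. Cauchy's estimate now gives $\max_{|z|=r}|zh(z)|\ge C^{-m}$.

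By Jensen's formula, $h$ has at most $Cm$ zeros in $(0,r]$. By the two-constants theorem, applied in the disc $|z|<2r$ slit along $[r/2,r]$, there is a point
\begin{equation}\label{eq:near}
\tau_0\in[r/2,r]\quad\text{with}\quad|h(\tau_0)|\ge C^{-m}.
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound far from the origin.}
We claim that there is an integer constant $B$ such that
\begin{equation}\label{eq:far}
\max_{T\le t\le BT}|h(t)|\ge e^{-BT}\qquad\text{for all }T\ge m.
\end{equation}
Let $s_0\ge m$. Apply Lemma \ref{lem:newton} with nodes $1/a_i$, weights $c_ia_i^{-s_0}$ and functions $b^{-s_0-l}$, $0\le l<m$. It gives $s\in[s_0,2s_0]$ with $|M(-s)|\ge C^{-s}$. Since
\[
\int_0^\infty h(t)t^{s-1}\,dt=M(-s)\Gamma(s)\sum_{j\ge1}p^{j-1}j^{-s},
\]
we obtain $\int_0^\infty|h(t)|t^{s-1}dt\ge(c_0s)^s$ for a constant $c_0>0$.

By \eqref{eq:harm}, $|h(t)|\le C^me^{-t/4}/t$. So the range $t\le c_1s$ contributes at most $C^m(c_1s)^{s-1}$ to the last integral. The range $t\ge C_1s$ contributes at most $C^me^{-C_1s/8}8^s\Gamma(s)$. If $c_1<1$ is small and $C_1$ is large, each contribution is at most $(c_0s)^s/4$. Hence $|h(t)|\ge(c_0/C_1)^s$ for some $t\in[c_1s,C_1s]$. Taking $s_0=T/c_1$ proves \eqref{eq:far}.

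\medskip\noindent\emph{Step 4: zeros beyond a constant multiple of $m$.}
Put $K=4B$, $N=Km$ and
\[
E(z)=\sum_{j=1}^Kp^{j-1}\sum_ic_ie^{-ja_iz}.
\]
This sum has at most $N$ terms, and its frequencies lie in $[-K\Lambda,0]$. For $x\ge N$ and $|y|\le N$, \eqref{eq:harm} gives $|h(z)-E(z)|\le C^me^{-2Bx}$.

Write $x=uN$, with $u$ large. By \eqref{eq:far}, some $t\in[x,Bx]$ has $|E(t)|\ge e^{-Bx}/2$. Lemma \ref{lem:growth} with $\Omega=0$ then gives
\[
\|E\|_x\ge\tfrac12e^{-Bx}2^{-N}(1+Bu)^{-N}.
\]
Thus $|h(z)-E(z)|\le[C(1+Bu)e^{-Bu}]^N\|E\|_x$, and the bracket tends to $0$ as $u\to\infty$. By Lemma \ref{lem:rouche}, there is a constant $B_1$ such that $h$ has at most $Cm$ zeros in $[B_1m,\infty)$.

\medskip\noindent\emph{Step 5: the remaining zeros.}
By \eqref{eq:harm}, the function $h(z)/(Cz)^m$ is bounded by $1$ in the half-plane $\Re z>r/4$. Divide it by the Blaschke factors of its real zeros, and evaluate at a real point $\tau\ge r/2$ with $h(\tau)\ne0$. For $t\ge r/2$,
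\[
\log\frac{t+\tau-r/2}{|t-\tau|}\ge\min\Big(\frac t\tau,\frac\tau t\Big).
\]
It follows that
\begin{equation}\label{eq:blaschke}
\sum_{t\ge r/2,\ h(t)=0}\min\Big(\frac t\tau,\frac\tau t\Big)\le\log\frac{(C\tau)^m}{|h(\tau)|}.
\end{equation}
Let $1\le T\le m$. With $\tau=\tau_0$ from \eqref{eq:near}, inequality \eqref{eq:blaschke} shows that $[r,T]$ contains at most $CmT$ zeros. Next, use \eqref{eq:far} to choose $\tau\in[m,Bm]$ with $|h(\tau)|\ge e^{-Bm}$. The right side of \eqref{eq:blaschke} is then at most $Cm\log m$, and each zero in $[T,B_1m]$ contributes at least $cT/m$. So that interval contains at most $Cm^2(\log m)/T$ zeros. The choice $T=(m\log m)^{1/2}$ completes the proof.
\end{proof}

The difference between the counting measures of the two sets of rates has at most $2n-1$ sign changes. If the kernel $-\log(1-pe^{-at})$ were variation diminishing, this would bound $S_1$. The next theorem shows that no such rule holds, even up to a constant factor, and even for nearly homogeneous portfolios.

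\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $p\in(0,1]$, every $\Lambda>1$ and all $n\ge n_0(p)$,
\[
K_n(p,\Lambda)\ge cn\log n .
\]
If $p<1$, the same number of crossings is attained under $(A3)$, for every continuous baseline, with common occurrence probability $p$ and shapes within a factor $\Lambda$.
\end{theorem}

\begin{proof}
Put $\rho=p$ under $(A1)$ and $\rho=-p/(1-p)$ under $(A3)$. Let $t$ denote the excess over $\lambda$ in the first case, and the variable $x$ from the proof of Theorem \ref{thm:cross} in the second. If the portfolios have rates $a_i$ and $a_i'$, then in both cases
\begin{equation}\label{eq:logratio}
\log\frac{F_{n:n}}{G_{n:n}}=\sum_{i=1}^n\big[\log(1-\rho e^{-a_it})-\log(1-\rho e^{-a_i't})\big].
\end{equation}
Let $T_r$ be the Chebyshev polynomial of degree $r$. Put $L=\lfloor n/2\rfloor$, $r=\lfloor L/240\rfloor$ and $b=-\log|\rho|$. Define
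\[
Q(w)=w^LT_r(2w/L-2),\qquad R(t)=\sum_{j\ge1}\rho^jQ(jt)e^{-jt},\quad t>|b|.
\]
For large $n$, the degree of $Q$ is less than $n$. The idea is that different terms of $R$ dominate on different intervals, and each reuses the oscillations of the same polynomial.

\medskip\noindent\emph{Step 1: sign changes of $R$.}
Fix an integer $1\le k\le L^{1/3}$. Consider a point $t=vL/k$ with
\begin{equation}\label{eq:points}
|v-1|\le\frac1{16k},\qquad|T_r(2v-2)|=1 .
\end{equation}
Put $v'=k(t+b)/L$. For large $n$ we have $|v'-1|\le1/(8k)$, uniformly in $k$. Let $j\ne k$ and $u=j/k$. The modulus of the ratio of the $j$th term of $R(t)$ to the $k$th is
\[
\exp\{L[\log u-v'(u-1)]\}\,|T_r(2uv-2)|.
\]
Let $\gamma=(u-1)^2/(2\max(u,1))$. Then $u-1-\log u\ge\gamma$. Since $j$ and $k$ are distinct integers, also $\gamma\ge|u-1|/(4k)$. Hence the exponential factor is at most $e^{-L\gamma/2}$.

If $|u-1|\le\frac14$, then $|2uv-2|\le1$, and the Chebyshev factor is at most $1$. If $|u-1|>\frac14$, then $|2uv-2|\le3|u-1|\le30\gamma$. As $|T_r(\xi)|\le e^{2r|\xi|}$ for real $\xi$, the Chebyshev factor is then at most $e^{60r\gamma}\le e^{L\gamma/4}$. In both cases the ratio is at most
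\[
e^{-L\gamma/4}\le\exp\Big(-\frac{L|j-k|}{16k^2}\Big)\le\exp\Big(-\frac{L^{1/3}|j-k|}{16}\Big).
\]
For large $n$, the sum of these bounds over $j\ne k$ is less than $1$. Thus $R(t)$ has the sign of $\rho^kT_r(2v-2)$.

The extremal points of $T_r$ in $[-1,1]$ are at most $\pi/r$ apart, and $T_r$ alternates in sign along them. So the points \eqref{eq:points} give at least $r/(4\pi k)-2$ sign changes of $R$. The intervals $|kt/L-1|\le1/(16k)$ are disjoint for different $k$. Altogether, on a finite set $\mathcal T$ of points where it is nonzero, $R$ has at least
\[
\sum_{k\le L^{1/3}}\Big(\frac r{4\pi k}-2\Big)\ge cn\log n
\]
sign changes.

\medskip\noindent\emph{Step 2: realization by portfolios.}
Let $\psi(t)=\rho/(e^t-\rho)$. The function $R(t)$ is a real linear combination of the derivatives $\partial_a^l\psi(at)|_{a=1}$ with $0\le l<n$. Approximate these derivatives by divided differences at $n$ distinct nodes $a_1',\dots,a_n'$ close to $1$. This gives real numbers $\eta_i$ such that $\sum_i\eta_i\psi(a_i't)$ has the same sign as $R(t)$ for all $t\in\mathcal T$.

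Now put $a_i=a_i'+\epsilon\eta_i$. On $\mathcal T$, the right side of \eqref{eq:logratio} equals
\[
\epsilon\,t\sum_i\eta_i\psi(a_i't)+O(\epsilon^2).
\]
For small $\epsilon>0$ it has the required signs. All $2n$ rates can be taken as close to $1$ as desired, and hence within a factor $\Lambda$.
\end{proof}

\section{Applications}

\subsection{Weibull, Pareto and exponential claims}

Suppose that the claim amounts have survival functions $(1-F)^{a_i}$ for a common continuous $F$. The monotone substitution $x=-\log(1-F(t))$ reduces the comparison to $(A1)$. This covers Pareto claims with a common scale and different tail indices. It also covers Weibull claims with a common location and a common Weibull exponent $b$, for which $a_i=\theta_i^{-b}$.

\begin{corollary}
Let the claim amounts of both portfolios have proportional hazards as above, with the exponents $a_i$ within a factor $\Lambda$. Then $S_1\le C\Lambda n^2$, for all occurrence probabilities.
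\end{corollary}

The bound also shows that finitely many values of one distribution function determine a whole portfolio.

\begin{corollary}
Let $(A1)$ hold, with the rates within a factor $\Lambda$. If $F_{n:n}(t)=G_{n:n}(t)$ at more than $C\Lambda n^2$ points $t>\lambda$, then the pairs $(p_i,\theta_i)$ are a rearrangement of the pairs $(q_i,\delta_i)$.
\end{corollary}

\begin{proof}
By the proof of Theorem \ref{thm:cross}, the ratio $F_{n:n}/G_{n:n}$ is constant on $(\lambda,\infty)$, and so equals $1$. Cancel the pairs common to both portfolios, and suppose that some remain. Denote the remaining probabilities by $\pi_i$. Expanding the logarithms gives
\[
\sum_i\pm\sum_{j\ge1}\frac{\pi_i^j}{j}\,e^{-ja_ix}=0,\qquad x>0,
\]
where the sign records the portfolio.

Let $a$ be the smallest remaining rate, and let $P$ be prime. If $a_i>a$ and $ja_i=Pa$, then $j<P$, so $P/j$ is the reduced form of $a_i/a$. For each $i$ this happens for at most one $P$. Comparing coefficients of $e^{-Pax}$ therefore gives $\sum_{a_i=a}\pm\pi_i^P=0$ for all large primes $P$. The largest $\pi_i$ in this sum must then occur with both signs, which contradicts the cancellation.
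\end{proof}

\subsection{Products of binomials and sums of sigmoids}

Part $(i)$ of the next corollary gives the bound predicted by the real $\tau$-conjecture for two products of binomials, provided $\Lambda$ is at most polynomial in the number of factors. The size of the exponents and the coefficients are unrestricted. Part $(ii)$ concerns neural networks with one input and one hidden layer.

\begin{corollary}
\begin{itemize}
\item[$(i)$] Let $P_1\ne P_2$ be products of real binomials $uy^d+vy^e$, with $uv\ne0$, $d\ne e$, and $m$ binomials in all. If the numbers $|d-e|$ are within a factor $\Lambda$, then $P_1-P_2$ has at most $C\Lambda m^3$ distinct real roots. On the other hand, for every $\Lambda>1$ and all large $n$, there are positive integers $d_i,e_i$ within a factor $\Lambda$ such that
\[
\prod_{i=1}^n(1-y^{d_i})-\prod_{i=1}^n(1-y^{e_i})
\]
changes sign at least $cn\log n$ times in $(0,1)$.
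\item[$(ii)$] If the positive numbers $a_1,\dots,a_m$ are within a factor $\Lambda$, then a real function $c_0+\sum_ic_i\tanh(a_ix+b_i)$ that is not identically zero has at most $C\Lambda m^3$ real zeros.
\end{itemize}
\end{corollary}

\begin{proof}
For $(i)$, substitute $y=\pm e^x$. The real zeros of the factors cut the $x$-axis into at most $m+1$ intervals. The derivative of $\log|P_1/P_2|$ is a single function $g$ as in Theorem \ref{thm:zeros}$(i)$, with $H\le\Lambda m^2$ and $\ell\le m$. If $g\not\equiv0$, apply that theorem and then Rolle's theorem on each interval. If $g\equiv0$, then $P_1/P_2$ is a constant other than $1$, and only zeros of the factors can be roots.

For the lower bound, take $p=1$ in Theorem \ref{thm:lower} and perturb the rates to rational numbers with common denominator $q$. The finitely many strict signs persist. Then put $y=e^{-t/q}$.

Part $(ii)$ follows from Theorem \ref{thm:zeros}$(i)$, since $\tanh(ax+b)=2/(1+e^{-2b}e^{-2ax})-1$.
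\end{proof}

\section{Concluding remarks}

Consider two heterogeneous portfolios satisfying one of $(A1)$--$(A3)$, with rates within a factor $\Lambda$. Without any majorization assumption, the set of thresholds at which one largest claim has the greater exceedance probability is a union of a number of intervals polynomial in $n$ and $\Lambda$. The number of intervals can nevertheless exceed every fixed multiple of the number of parameters.

The results have three limitations. First, our polynomial bounds depend on the spread of the rates, and we have not proved one that is uniform in $\Lambda$. Second, for heterogeneous scales we treat only exponential claims and their proportional hazards transforms. Third, the exact order of $K_n(p,\Lambda)$ remains open between $n\log n$ and $n^{3/2}(\log n)^{1/2}$.

Under $(A1)$, the crossings constructed in Theorem \ref{thm:lower} lie far in the tail, at excesses between orders $n^{2/3}$ and $n$ times the scale. Some growth of the thresholds is unavoidable. For fixed $p$ and $\Lambda$, Steps 2 and 5 of the proof of Theorem \ref{thm:upper} allow only $O(n)$ crossings at excesses bounded by a fixed multiple of the largest scale.

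\end{document}
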